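# THE EXACT PREDICTION ERROR OF THE HIGH-DIMENSIONAL LASSO FOR BOUNDED DESIGNS AND HEAVY TAILED ERRORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the LASSO in the model $Y=X\beta+\xi$, where the number $p$ of regressors grows with $n$ and $\beta$ has $s$ nonzero coordinates. The design is deterministic, its entries are bounded, and its sparse eigenvalues of some order $m\gg s$ are bounded above and below. The errors need only be exchangeable. Prediction error is measured in the worst case over all $\beta$ with a given sign pattern.

With the best penalty, this error equals $BZ_{(s)}$ up to an explicit remainder. Here $B$ depends only on the design and the sign pattern, and $Z_{(s)}$ is the $s$-th largest coordinate of $|X^T\xi|$. When $Z_{(s)}\gg\|\xi\|_2$, the remainder is negligible and $Z_{(s)}$ is a sharp threshold for the penalty.

Suppose the errors are i.i.d. and regularly varying of index $\alpha\in(1,2)$, and $s\log(p/s)=o(n)$. Then the optimal error is asymptotically deterministic. For Pareto tails, the error divided by $\sqrt n$ has exact order $\sqrt s\,(\log(p/s)/n)^{1-1/\alpha}$. The LASSO attains this rate with a deterministic penalty, but the square root LASSO attains it at no deterministic level. For nearly pairwise independent columns with a common symmetric law, under growth conditions, we also find $Z_{(s)}$ in closed form, the constant in the rate, and a stable limit law.

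## NOMENCLATURE

| Symbol | Meaning |
|---|---|
| $\zeta,\ \xi$ | errors, and errors minus their average |
| $\gamma,\ S,\ s$ | sign pattern of $\beta$, its support, and the size of the support |
| $L$ | $\log(p/s)$ |
| $Z,\ Z_{(k)}$ | cross term $X^T\xi$, and its $k$-th largest absolute coordinate |
| $R(\lambda),\ R_*$ | worst case prediction error, and its infimum over $\lambda$ |
| $\lVert\cdot\rVert$ | Euclidean norm |
| $c,\ C$ | positive constants that may change from line to line |
| $\rightsquigarrow$ | weak convergence |

## 1. INTRODUCTION

Consider observations $\beta_0+\sum_{j\le p}x_{ij}\beta_j+\zeta_i$ for $i\le n$. The intercept is not penalized, so we center everything. Let $X$ have entries $x_{ij}-\bar x_j$ and columns $X_j$, and let $\xi_i=\zeta_i-\bar\zeta$. The centered response is $Y=X\beta+\xi$. The LASSO and the square root LASSO [3] are

$$\hat\beta_\lambda\in\arg\min_u\Big[\tfrac12\|Y-Xu\|^2+\lambda\|u\|_1\Big],\qquad \hat\beta^{SQ}_\omega\in\arg\min_u\big[\|Y-Xu\|+\omega\|u\|_1\big].$$

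Suppose the errors have infinite variance and $p$ grows. How large must the penalty be, and how accurate is the estimate?

For fixed $p$, Chatterjee and Lahiri [6] found almost sure rates, and the dissertation [12] studied stable limit laws. For growing $p$, [12] gave an upper bound under a majorizing measure condition, which keeps $\|X^T\xi\|_\infty$ at the order of a single coordinate. Its Section 5 leaves the exact rate open. It suggests that the square root LASSO, whose effective penalty is proportional to $\|\xi\|$, should balance noise and bias automatically.

We find the exact rate for bounded designs under a standard eigenvalue condition. Theorems 3.2.1, 4.2.1 and 5.1.1 carry the main conclusions.

### 1.1 Conditions and Results

We use two conditions throughout. The second is the sparse Riesz condition of [24], with fixed constants $0<\phi\le\Phi$. It does not require the columns to be nearly orthogonal.

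**(A1)** The design is deterministic, $|x_{ij}|\le1$, and $(\zeta_1,\dots,\zeta_n)$ is exchangeable.

**(A2)** For some $m$ with $s\le m\le p$, every $u$ with at most $2m$ nonzero coordinates satisfies
$$\phi n\|u\|^2\le\|Xu\|^2\le\Phi n\|u\|^2 .$$

Fix $\gamma\in\{-1,0,1\}^p$ with support $S$ of size $s\ge1$. Define

$$R(\lambda)=\sup_{\operatorname{Sign}\beta=\gamma}\|X(\hat\beta_\lambda-\beta)\|,\qquad R_*=\inf_{\lambda\ge0}R(\lambda),$$

$$B=\min\{\|r\|:\ X_S^Tr=\gamma_S,\ \|X^Tr\|_\infty\le1\}.$$

The number $B$ is a signed compatibility constant. It equals $\sqrt{s/n}$ for orthogonal columns of norm $\sqrt n$. Lemma 3.1.2 shows that the actual error equals $R(\lambda)$ whenever the LASSO gets the signs on $S$ right. It also shows that no rule for choosing $\lambda$, even one that knows $\beta$ and $\xi$, has worst case error below $R_*$.

Assume (A1), (A2) and $s/m\to0$. We prove the following.

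1. If $Z_{(s)}/\|\xi\|\to\infty$ in probability, then
$$R_*=(1+o_P(1))\,BZ_{(s)} .$$
Any penalty below $(1-\epsilon)Z_{(s)}$ gives an error of larger order. The underlying bound is nonasymptotic and assumes no moments (Section 3).

2. Suppose the columns are nearly pairwise independent with a common symmetric law, as specified in (C1) and (C2) below. Then $Z_{(s)}$ is an explicit Orlicz norm of $\xi$, up to $o_P(\|\xi\|)$. This covers every balanced $\pm1$ design satisfying (A2) with $m\ge L^9$ and $n\ge L^{20}$ (Section 4).

3. Suppose the errors are i.i.d. and regularly varying of index $\alpha\in(1,2)$, and $sL=o(n)$. Then the hypothesis of item 1 holds, and $R_*$ is asymptotically deterministic with a known order. The square root LASSO misses that order at every deterministic level. For the designs of item 2 we obtain the constant. If also $s\to\infty$ and $sL=o(m)$, we obtain the limit law (Section 5).

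The main new tool is the Spacing Lemma 2.2.1. It says that large order statistics of $X^T\xi$ are tightly packed for every bounded design, whatever the dependence between the columns.

### 1.2 Earlier Work

The closest results concern Gaussian errors. Bellec [2] introduced the two lower bound mechanisms that we use, the noise barrier and the large signal bias. For nearly isometric designs he located the critical penalty, which is proportional to $\sqrt{2\log(p/s)}$, and found the exact error. For correlated designs, the upper and lower bounds in [2] involve different compatibility constants. Van de Geer [23] matched them for sufficiently large penalties under further conditions. For bounded designs, Theorem 3.2.1 matches them down to the critical penalty.

With stable errors, the LASSO needs stronger signals and larger penalties than with Gaussian errors [11, 16]. Han and Wellner [15] recover the Gaussian rate when enough moments exist. For random designs with $p$ proportional to $n$, see [14], and see [1] for infinite variance. We know of no earlier exact constant for deterministic designs with growing $p$ and infinite variance.

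The power $1-1/\alpha$ of a logarithm is familiar from suprema of stable processes [17] and from the heavy tailed periodogram [18]. The norm in Section 4 is the Cramér–Chernoff bound. Its order for random signs was found in [19].

## 2. ORDER STATISTICS OF THE CROSS TERM

Only (A1) is used in this section. Condition on the unordered errors, assumed not all equal, and rescale so that $\|\xi\|=1$. Then

$$Z_j=\sum_i a_ix_{\pi(i)j},\qquad \sum_ia_i=0,\qquad\|a\|=1,$$

where $a$ is fixed and $\pi$ is a uniform permutation.

For any centered vector $v$, let $q_k(v)$ be the average over $\pi$ of the $k$-th largest of the numbers $|\sum_iv_ix_{\pi(i)j}|$. Write $q_k=q_k(a)=\mathbb EZ_{(k)}$. We append zero columns when a rank exceeds $p$.

### 2.1 Random Transpositions

Let $f^{ii'}$ denote $f(\pi)$ after $\pi(i)$ and $\pi(i')$ are exchanged. Consider the reversible Markov chain in which each pair is exchanged at rate $1/n$. Its generator and Dirichlet form are

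$$\mathcal Gf=\frac1n\sum_{i<i'}(f^{ii'}-f),\qquad \mathcal E(f,g)=\frac1{2n}\sum_{i<i'}\mathbb E\,(f^{ii'}-f)(g^{ii'}-g).$$

The spectral gap is $1$ [9], so $\operatorname{Var}f\le\mathcal E(f,f)$.

For arbitrary vectors $v$ and $y$, direct summation shows that $W=\sum_iv_iy_{\pi(i)}$ satisfies $\mathcal GW=-(W-\mathbb EW)$. Hence

$$\mathbb E[(W-\mathbb EW)g]=\mathcal E(W,g).\tag{2.1}$$

**Lemma 2.1.1.** *Let $\pi,\pi'$ be the stationary chain at times $0$ and $t$. Let $f$ be a function of $Z$ that is $1$-Lipschitz for $\|\cdot\|_\infty$.*

*(i) $\operatorname{Var}f\le2$ and $\mathbb E(f(\pi')-f(\pi))^2\le4t$.*

*(ii) Given $\pi$, the variable $Z_j(\pi')$ has mean $e^{-t}Z_j(\pi)$ and variance at most $4t$.*

*(iii) $\mathbb Ee^{\theta Z_j}\le e^{\theta^2}$ for all real $\theta$, and $q_k\le2\sqrt{\log(2p/k)}$ for $k\le p$.*

*Proof.* We have $|f^{ii'}-f|\le2|a_i-a_{i'}|$ and $\sum_{i<i'}(a_i-a_{i'})^2=n$. Therefore

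$$\frac1n\sum_{i<i'}(f^{ii'}-f)^2\le4\quad\text{at every }\pi.\tag{2.2}$$

Part (i) follows from the spectral gap and from $\mathbb E(f(\pi')-f(\pi))^2\le2t\,\mathcal E(f,f)$.

For (ii), $Z_j$ is an eigenfunction with eigenvalue $-1$. By (2.2), the conditional variance $V(t)$ satisfies $V'\le-2V+4$, and $V(0)=0$.

For (iii) we use the exchangeable pair argument of [7]. Put $\psi(\theta)=\mathbb Ee^{\theta Z_j}$. Use (2.1), (2.2) and $(x-y)(e^x-e^y)\le\frac12(x-y)^2(e^x+e^y)$ to get $\psi'(\theta)\le2\theta\psi(\theta)$ for $\theta\ge0$. The same holds for $-Z_j$. Finally, $ke^{\theta Z_{(k)}}\le\sum_j2\cosh(\theta Z_j)$, so Jensen's inequality gives $\theta q_k\le\log(2p/k)+\theta^2$. ∎

### 2.2 Spacings

Running the chain for a short time replaces most of the leading columns, yet it barely changes the maximum over any fixed set of columns. We show that both can happen only if the leading values are close together. The use of a small perturbation to find many near maxima comes from work on Gaussian fields [8, 10].

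**Lemma 2.2.1 (Spacing Lemma).** *There is an absolute constant $C$ such that, for every $k$,*
$$0\le q_k-q_{2k}\le C(1+q_k)^{-1/2}.$$

*Proof.* Write $q=q_k$. Since $q_{2k}\ge0$, we may assume that $q$ exceeds a large absolute constant. Run the chain for time $t=1/q$ and put $Z'=Z(\pi')$. Let $T$ index the $k$ largest $|Z_j|$ and let $T'$ index the $2k$ largest $|Z'_j|$, with ties broken by a fixed rule. Set
$$G=\{|T\cap T'|\le k/2\}.$$

We first show that $G$ is likely. If $|Z'_j|\ge\max(|Z_j|,q/2)$, then
$$|Z'_j-e^{-t}Z_j|\ge(1-e^{-t})q/2\ge1/4 .$$
By Lemma 2.1.1(ii), this has probability at most $64/q$ given $\pi$. By reversibility, the same bound holds with $\pi$ and $\pi'$ interchanged.

Suppose $Z_{(k)}\ge q/2$. Then each $j\in T\cap T'$ satisfies $|Z'_j|\ge\max(|Z_j|,q/2)$ or $|Z_j|\ge\max(|Z'_j|,q/2)$. Count the first kind over $T$ given $\pi$, and the second kind over $T'$ given $\pi'$. The expected total is at most $192k/q$. The inequalities of Markov and Chebyshev give
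$$\mathbb P(G^c)\le384/q+8/q^2 .$$

Next, let $J$ contain each column with probability $1/(2k)$, independently of the other columns and of the chain. Put $f_J=\max_{j\in J}|Z_j|$, with $f_\emptyset=0$. Given $(\pi,\pi')\in G$, the set $J$ misses $T'$ and meets $T\setminus T'$ with probability at least $\frac14(1-e^{-1/4})\ge\frac1{20}$. When this happens,
$$f_J(\pi)-f_J(\pi')\ge W:=Z_{(k)}-Z'_{(2k)} .$$
Apply Lemma 2.1.1(i) for each fixed $J$ and average over $J$. This gives $\mathbb E[W_+^2;G]\le80/q$.

The variable $W$ has mean $d=q_k-q_{2k}$ and variance at most $8$. Splitting its mean over $G$ and $G^c$,
$$d\le\sqrt{80/q}+d\,\mathbb P(G^c)+\sqrt{8\,\mathbb P(G^c)} .$$
For large $q$ this yields $d\le Cq^{-1/2}$. ∎

Summing over dyadic ranks and using Lemma 2.1.1(i), we obtain

$$|q_k-q_s|\le C\big(1+|\log(k/s)|\big),\qquad \mathbb E\sum_{k\le s}(Z_{(k)}-Z_{(s)})^2\le Cs.\tag{2.3}$$

## 3. BOUNDED DESIGN, INCREASING NUMBER OF REGRESSORS

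### 3.1 The Error as a Distance

This subsection is deterministic, and constants depend only on $\phi$ and $\Phi$. The first lemma is a form of the dual reconstruction lemma in [5].

**Lemma 3.1.1.** *Assume (A2). Let $|T|\le m$ and $y\in\mathbb R^p$. There is $z\in\mathbb R^n$ with*
$$\|z\|\le C\|y\|/\sqrt n,\qquad X_T^Tz=y_T,\qquad\|X^Tz-y\|_\infty\le C\|y\|/\sqrt m .$$

*Proof.* Given $u\in\mathbb R^p$, split $T^c$ into blocks $T_1,T_2,\dots$ of size $m$ (the last may be smaller), in decreasing order of $|u_j|$. Then $\sum_{i\ge2}\|u_{T_i}\|\le\|u_{T^c}\|_1/\sqrt m$. Apply the lower bound in (A2) to $u_{T\cup T_1}$ and the upper bound to the other blocks. This gives

$$\|u\|\le C\|Xu\|/\sqrt n+C\|u_{T^c}\|_1/\sqrt m.\tag{3.1}$$

Thus $\langle y,\cdot\rangle$ is dominated by $\|y\|$ times the sum of the two seminorms on the right. By Hahn–Banach it is a sum of two functionals, one dominated by each term. The first is $\langle X^Tz,\cdot\rangle$. The second vanishes on the coordinates in $T$ and has coefficients at most $C\|y\|/\sqrt m$. ∎

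Define
$$F_\lambda=\{r:\ X_S^Tr=\lambda\gamma_S,\ \|X^Tr\|_\infty\le\lambda\}.$$
From now on $m\ge Cs$. Lemma 3.1.1 with $T=S$ and $y=\gamma$ shows that $F_1$ is nonempty. Together with $\|X_S^Tr\|\le\sqrt{\Phi n}\|r\|$, it gives

$$c\sqrt{s/n}\le B\le C\sqrt{s/n}.\tag{3.2}$$

Let $\bar r$ be the element of $F_1$ with norm $B$. The distance formula below is the standard one for proximal denoising; compare [20].

**Lemma 3.1.2.** *We have $R(\lambda)=\operatorname{dist}(\xi,F_\lambda)$. If $\operatorname{Sign}\beta=\gamma$ and $\hat\beta_\lambda$ has the correct signs on $S$, then its error equals $R(\lambda)$.*

*Moreover, suppose that for $t=1,2,\dots$ the LASSO is run on $Y=tX\gamma+\xi$ with some penalty $\lambda_t$, and every error is at most $E<\infty$. Then $(\lambda_t)$ has a limit point $\lambda$ with $R(\lambda)\le E$.*

*Proof.* The LASSO residual is the projection of $Y$ onto $\{r:\|X^Tr\|_\infty\le\lambda\}$. Hence the fitted vector is a $1$-Lipschitz function of $Y$. If $r\in F_\lambda$, the optimality conditions show that $\beta$ solves the LASSO for the response $X\beta+r$. So the error is at most $\operatorname{dist}(\xi,F_\lambda)$. If the signs on $S$ are correct, the residual lies in $F_\lambda$, and equality holds.

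Now consider the last statement. The residuals $r_t$ satisfy $\|\xi-r_t\|\le E$. For large $t$ the solution is nonzero, so $\lambda_t=\|X^Tr_t\|_\infty$ is bounded. Pass to a subsequence with $(\lambda_t,r_t)\to(\lambda,r)$. The projection inequality gives
$$\langle tX\gamma+\xi-r_t,\ \lambda_t\bar r-r_t\rangle\le0 .$$
Divide by $t$ and take the limit to get $\langle\gamma,X^Tr\rangle\ge\lambda s$. Since $\|X^Tr\|_\infty\le\lambda$, it follows that $r\in F_\lambda$. Thus $\operatorname{dist}(\xi,F_\lambda)\le E$. Taking $\lambda_t=\lambda$ and $E=R(\lambda)$ completes the proof of the distance formula. ∎

### 3.2 The Exact Error

**Theorem 3.2.1.** *Assume (A1) and (A2), and fix $\eta\in(0,1)$. There is $C_0=C_0(\eta,\phi,\Phi)$ such that the following holds when $m\ge C_0s$. Condition on the unordered errors, not all equal, and put*

$$Q=2+\frac{q_s(\xi)}{\|\xi\|},\qquad \Delta=C_0\|\xi\|\Big(Q^{-1/3}+s^{-1/2}+Q\sqrt{s/m}\Big).$$

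*With probability at least $1-\eta$, all of the following hold.*

*(i) $R(\lambda)\ge B(\lambda-\Delta)$ for every $\lambda\ge0$, and $R(\lambda)\le B(\lambda+\Delta)$ for every $\lambda\ge Z_{(s)}+\Delta$.*

*(ii) For every $0\le\lambda\le Z_{(s)}-\Delta$ and every $\beta\in\mathbb R^p$,*
$$\|X(\hat\beta_\lambda-\beta)\|\ge BZ_{(s)}\,\frac{Z_{(s)}-\lambda}{\Delta}.$$

*(iii) $|R_*/B-Z_{(s)}|\le2\Delta$.*

*Proof.* Rescale so that $\|\xi\|=1$. The constants $c,C$ depend only on $\eta,\phi,\Phi$, and $C_0$ is chosen last.

*Step 1: the good event.* Put $v=X^T\bar r$ and
$$\epsilon=\max\big(Q^{-2},\,C_1\sqrt{s/m}\big),\qquad T=\{j:|v_j|>1/2\},\qquad U=\{j:|v_j|>\epsilon\}.$$
Any $U'\subset U$ with $|U'|\le m$ satisfies $|U'|\epsilon^2\le\Phi nB^2\le Cs$. For $C_1$ large this forces $|U|<m$, and hence $|U|\le CsQ^4$. For $C_0$ large we have $\epsilon\le1/2$. Then $S\subset T\subset U$ and $|T|\le Cs$. These sets do not depend on $\pi$.

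Define
$$y_j=\begin{cases}Z_j,& j\in T,\\ Z_j\,1\{|Z_j|>Q/4\},& j\in U\setminus T,\\ \operatorname{Sign}(Z_j)\,(|Z_j|-Z_{(s)})_+,& j\notin U.\end{cases}$$
By Lemma 2.1.1(iii) and (2.3),
$$\mathbb E\|y\|^2\le Cs+CsQ^4e^{-cQ^2}+Cs\le Cs .$$

Let $k=\min(m,\lceil sQ^4\rceil)$. There are at most $C\log Q$ dyadic steps from $s$ to $k$. By (2.3), every rank $i$ between them has $1+q_i\ge cQ$. The Spacing Lemma therefore gives
$$\mathbb E(Z_{(s)}-Z_{(k)})\le CQ^{-1/2}\log Q\le CQ^{-1/3}.$$

Since $\bar r$ minimizes the norm on a polyhedron, it lies in the span of the columns with $|v_j|=1$. In particular, it is centered and lies in the span of $X_T$. Put $D=\langle\bar r,\xi\rangle/B^2$. The variance formula for a permutation statistic gives $\mathbb ED^2=1/((n-1)B^2)\le C/s$.

Markov's inequality now shows that, with probability at least $1-\eta$,

$$\|y\|\le C\sqrt s,\qquad Z_{(s)}-Z_{(k)}\le CQ^{-1/3},\qquad|D|\le Cs^{-1/2},\qquad|Z_{(s)}-Q|\le C.\tag{3.3}$$

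We work on this event.

*Step 2: proof of (i).* By minimality of $\bar r$, every $r\in F_\lambda$ has $\langle r,\bar r\rangle\ge\lambda B^2$. (For $\lambda=0$, use that $\bar r$ lies in the column span.) Hence $R(\lambda)\ge B(\lambda-D)$, which is the lower bound.

For the upper bound, take $z$ from Lemma 3.1.1 for our $T$ and $y$. Then $\|z\|\le CB$ and $g:=\|X^Tz-y\|_\infty\le C\sqrt{s/m}$. Set $r=\xi+\lambda\bar r-z$, so that
$$X^Tr=(Z-y)+\lambda v+(y-X^Tz).$$
On $T$ this vector equals $\lambda v$. On $U\setminus T$ its coordinates are at most $Q/4+\lambda/2+g$ in absolute value. Off $U$ they are at most $Z_{(s)}+\epsilon\lambda+g$. So $r\in F_\lambda$ whenever
$$\lambda\ge\lambda_0:=\max\Big(\frac Q2+2g,\ \frac{Z_{(s)}+g}{1-\epsilon}\Big).$$

By (3.3), either $Q/2\le Z_{(s)}$ or $Q\le C$. In both cases
$$\lambda_0\le Z_{(s)}+C\big(Q^{-1}+Q\sqrt{s/m}\big)\le Z_{(s)}+\Delta .$$
Because $X_T^Tz=X_T^T\xi$, we have $\langle\bar r,z\rangle=DB^2$. Thus, for $\lambda\ge\lambda_0$,
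$$R(\lambda)^2\le\|\lambda\bar r-z\|^2\le B^2(\lambda^2-2\lambda D+C).$$
Since $\lambda\ge Q/2$, this gives $R(\lambda)\le B(\lambda-D+C/Q)\le B(\lambda+\Delta)$.

*Step 3: proof of (ii).* Put $u=\hat\beta_\lambda-\beta$. The optimality conditions give $\|Z-X^TXu\|_\infty\le\lambda$. Restrict to the $k$ largest $|Z_j|$ and use (A2):
$$\sqrt{\Phi n}\,\|Xu\|\ge\sqrt k\,(Z_{(k)}-\lambda)_+ .$$
If $\lambda\le Z_{(s)}-\Delta$, then (3.3) gives $Z_{(k)}-\lambda\ge(Z_{(s)}-\lambda)/2$. Also
$$\sqrt{s/k}\le Q^{-2}+\sqrt{s/m}\le\Delta/(C_0Q).$$
By (3.2), $\|Xu\|\ge cC_0BQ(Z_{(s)}-\lambda)/\Delta$. As $Z_{(s)}\le CQ$, part (ii) follows for large $C_0$.

*Step 4: proof of (iii).* Take $\lambda=Z_{(s)}+\Delta$ for the upper bound. For the lower bound, use (i) when $\lambda\ge Z_{(s)}-\Delta$ and (ii) otherwise. ∎

If $s/m\to0$, we may let $\eta\to0$ and $C_0\to\infty$ as slowly as we like. We use the theorem in this way below. Since $Q\|\xi\|=Z_{(s)}+O_P(\|\xi\|)$, the hypothesis of the next corollary gives $\Delta=o_P(Z_{(s)})$, which proves it.

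**Corollary 3.2.2.** *Assume (A1), (A2), $s/m\to0$, and $Z_{(s)}/\|\xi\|\to\infty$ in probability. Then, in probability and for each $\epsilon\in(0,1)$,*

$$\frac{R_*}{BZ_{(s)}}\to1,\qquad \sup_{\lambda\ge(1+\epsilon)Z_{(s)}}\Big|\frac{R(\lambda)}{B\lambda}-1\Big|\to0,\qquad \inf_{\lambda\le(1-\epsilon)Z_{(s)}}\frac{R(\lambda)}{R_*}\to\infty .$$

### 3.3 Choosing the Penalty from the Data

Permutation rules for the penalty were proposed in [21]. The following version permutes residuals and uses a rank of order $s$. It needs no knowledge of the error distribution.

**Corollary 3.3.1.** *Assume the hypotheses of Corollary 3.2.2, $s\log^2p=O(n)$, and $k\asymp s$. Let $\hat\xi$ be the residual of the square root LASSO at level $\omega=8\sqrt{\log p}$. For fixed $\epsilon>0$, put $\hat\lambda=(1+\epsilon)q_k(\hat\xi)$. Then*
$$\sup_{\operatorname{Sign}\beta=\gamma}\|X(\hat\beta_{\hat\lambda}-\beta)\|\le(1+\epsilon+o_P(1))R_* .$$

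*Proof.* By Lemma 2.1.1(iii), $\|Z\|_\infty\le\omega\|\xi\|/2$ with probability tending to one. On this event we follow [3]. Put $u=\hat\beta^{SQ}_\omega-\beta$. Comparing objectives and using $\|\hat\xi\|\ge\|\xi\|-\langle Z,u\rangle/\|\xi\|$ gives $\|u_{S^c}\|_1\le3\|u_S\|_1$. By (3.1), $\|u\|_1\le C\sqrt{s/n}\,\|Xu\|$.

Since $\|X^T\hat\xi\|_\infty\le\omega\|\hat\xi\|$,
$$\|Xu\|^2=\langle Z-X^T\hat\xi,u\rangle\le C\omega\sqrt{s/n}\,(\|\xi\|+\|Xu\|)\|Xu\| .$$
As $\omega\sqrt{s/n}\to0$, we get $\|\hat\xi-\xi\|\le C\omega\sqrt{s/n}\,\|\xi\|$, uniformly in $\beta$. Lemma 2.1.1(iii) now gives
$$|q_k(\hat\xi)-q_k(\xi)|\le q_1(\hat\xi-\xi)\le C\|\xi\| .$$
By (2.3), $q_k(\xi)=Z_{(s)}+O_P(\|\xi\|)$. So $\hat\lambda/Z_{(s)}\to1+\epsilon$ uniformly in $\beta$, and Corollary 3.2.2 applies. ∎

## 4. PAIRWISE INDEPENDENT COLUMNS

We now compute $Z_{(s)}$. Let $\nu_{jl}$ be the empirical distribution of the pairs $(x_{ij},x_{il})$, $i\le n$. Let $W_1$ denote Wasserstein distance. The design is still deterministic.

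**(C1)** $\mu$ is a fixed symmetric probability measure on $[-1,1]$. For some $c>0$ and $\kappa\ge0$, it satisfies $\mu[1-u,1]\ge cu^\kappa$ for $0<u\le1$.

**(C2)** With $A=2\kappa+4$, we have $L\to\infty$ and $L^{5A}\le n$. For some fixed $C$ and every $j$, all but at most $sL^C$ indices $l$ satisfy
$$W_1(\nu_{jl},\mu\otimes\mu)\le CL^{-A}.$$

Call such a pair $(j,l)$ *good*. Since $p=se^L$, eventually every column belongs to a good pair.

For two-level designs, (C2) follows from the eigenvalue condition. Suppose $x_{ij}=\pm1$, $|\bar x_j|\le L^{-4}$, $L\to\infty$, $L^{20}\le n$, and (A2) holds with $m\ge L^9$. Then $\|X_T^TX_j\|^2\le\Phi n^2$ for $|T|\le m$. So at most $\Phi L^8$ indices $l$ have $|\langle X_j,X_l\rangle|>nL^{-4}$. The joint law of two signs is determined linearly by their means and the mean of their product. Hence (C2) holds with $\mu$ uniform on $\{-1,1\}$ and $\kappa=0$.

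Put $\Lambda(t)=\log\int e^{tx}d\mu(x)$ and $h(t)=|t|-\Lambda(t)$. The function $\Lambda$ is even, $0\le\Lambda''\le1$, and $\Lambda'''$ is bounded. Also $\Lambda''(t)\to0$ as $|t|\to\infty$, because the tilted measures concentrate at $\pm1$. Taking $u=1/(1+|t|)$ in (C1) gives

$$0\le h(t)\le\min\big(|t|,\ C+\kappa\log(1+|t|)\big).\tag{4.1}$$

Define

$$N_L(v)=\inf_{\theta>0}\frac{L+\sum_i\Lambda(\theta v_i)}{\theta}.\tag{4.2}$$

The expression being minimized is jointly convex and homogeneous in $(1/\theta,v)$. So $N_L$ is even and subadditive. Also $N_L(v)\le\sqrt{2L}\,\|v\|$.

### 4.1 Sampling With and Without Replacement

As in Section 2, $a$ is a centered unit vector and $\pi$ is uniform. The treatment of the small coordinates below follows the idea of the zero bias coupling in [13].

**Lemma 4.1.1.** *Let $y\in[-M,M]^n$ with $M\ge1$, and put $\chi(t)=\log(n^{-1}\sum_ie^{ty_i})$. Suppose $e^{ty_i-\chi(t)}\le\rho$ for all $i$ and $|t|\le1$. If $(M^3+\rho)n^{-1/5}\to0$, then, uniformly in $a$ and $y$,*
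$$\log\mathbb E\exp\Big(\sum_ia_iy_{\pi(i)}\Big)=\sum_i\chi(a_i)+o(1).$$

*Proof.* Since $\sum a_i=0$, we may center $y$. This keeps $\rho$ and at most doubles $M$. Put
$$\sigma^2=\frac1n\sum_iy_i^2,\qquad I=\{i:|a_i|>n^{-1/5}\},\qquad d=|I|\le n^{2/5}.$$

Condition on the restriction of $\pi$ to $I$. Then $W=\sum_{i\notin I}a_iy_{\pi(i)}$ is a permutation statistic on $n-d$ points. The usual mean and variance formulas give, uniformly in the conditioning,
$$\mathbb EW=O(d^{3/2}M/n),\qquad V:=\operatorname{Var}W=\sigma^2\sum_{i\notin I}a_i^2+O(dM^2/n).$$

One transposition changes $W$ by at most $b=8Mn^{-1/5}$. Let $\psi(t)=\mathbb Ee^{t(W-\mathbb EW)}$ for $0\le t\le1$. By (2.1) on $n-d$ points,
$$\psi'(t)=te^{O(b)}\,\frac1{2(n-d)}\sum_{i<i'}\mathbb E\big[(W^{ii'}-W)^2e^{t(W-\mathbb EW)}\big].$$
The square depends only on $\pi(i)$ and $\pi(i')$. A permutation conditioned on these two values can be obtained from a uniform one by at most two transpositions. So the conditional mean of the exponential is $e^{O(b)}\psi(t)$.

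Since $\mathcal E(W,W)=V$, we get $\psi'(t)=tVe^{O(b)}\psi(t)$. Therefore
$$\log\mathbb Ee^W=\frac{\sigma^2}2\sum_{i\notin I}a_i^2+O(M^3n^{-1/5})=\sum_{i\notin I}\chi(a_i)+O(M^3n^{-1/5}).$$
The last step is Taylor's formula with $|\chi'''|\le CM^3$.

It remains to average over the positions of $I$. Let $U_i$, $i\in I$, be independent with $\mathbb P(U_i=r)=e^{a_iy_r-\chi(a_i)}/n\le\rho/n$. Then
$$\mathbb E\exp\Big(\sum_{i\in I}a_iy_{\pi(i)}\Big)=\frac{n^d(n-d)!}{n!}\,\exp\Big(\sum_{i\in I}\chi(a_i)\Big)\,\mathbb P(\text{the }U_i\text{ are distinct}).$$
The first and last factors are $1+O(d^2\rho/n)=1+o(1)$. ∎

Write $K(\theta)=\sum_i\Lambda(\theta a_i)$.

**Lemma 4.1.2.** *Assume (A1), (C1) and (C2), and fix $C_2$. Uniformly over $a$, good pairs $(j,l)$, and $|\theta|,|\theta'|\le C_2L$,*
$$\log\mathbb Ee^{\theta Z_j+\theta'Z_l}=K(\theta)+K(\theta')+o(1).$$

*Proof.* On $[-1,1]^2$, put $y(x,x')=\theta x+\theta'x'$, and let $\chi_0(t)=\Lambda(t\theta)+\Lambda(t\theta')$. For $|t|\le1$, (4.1) gives $e^{ty-\chi_0(t)}\le CL^{2\kappa}$. For $r=0,1,2$, the function $y^re^{ty-\chi_0(t)}$ therefore has Lipschitz constant $O(L^{r+1+2\kappa})$. Its integrals under $\nu_{jl}$ and $\mu\otimes\mu$ differ by $O(L^{r-3})$.

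So Lemma 4.1.1 applies to $y_i=y(x_{ij},x_{il})$, with $M=O(L)$ and $\rho=O(L^{2\kappa})$. Writing $\chi''$ and $\chi_0''$ as tilted variances also gives $\chi''-\chi_0''=O(1/L)$ on $[-1,1]$. Hence
$$\sum_i(\chi-\chi_0)(a_i)=(\chi-\chi_0)'(0)\sum_ia_i+O(1/L)=O(1/L).\qquad∎$$

### 4.2 A Closed Form

**Theorem 4.2.1.** *Assume (A1), (C1) and (C2). Then, uniformly over all exchangeable error distributions,*
$$Z_{(s)}=N_L(\xi)+o_P(\|\xi\|).$$

*Proof.* By conditioning, it suffices to treat an arbitrary sequence of centered unit vectors $a$. Fix $\delta\in(0,1)$. The function $H(\theta)=\theta K'(\theta)-K(\theta)$ is nondecreasing on $[0,\infty)$ and lies in $[0,\theta^2/2]$. Let $\theta$ solve
$$H(\theta)+2\delta\theta=L,$$
and put $t=K'(\theta)$. For large $L$, we have $\sqrt L\le\theta\le L/(2\delta)$.

Convexity gives $K(u)\ge ut-H(\theta)\ge ut-L$ for all $u>0$. Together with the value of (4.2) at $\theta$, this shows
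$$t\le N_L(a)\le t+2\delta .$$

*Upper bound.* Lemma 4.1.2 with $\theta'=0$ gives, uniformly in $j$,
$$\mathbb P(|Z_j|>t+3\delta)\le2e^{-L-\delta\theta+o(1)} .$$
The expected number of such columns is $o(s)$. So $Z_{(s)}\le t+3\delta$ with probability tending to one.

*Lower bound.* Passing to subsequences, assume $K''(\theta)\to\sigma^2\in[0,1]$. We claim that $K''(\theta+u)-K''(\theta)\to0$ uniformly for bounded $u$. Indeed, $K''(\theta)=\sum a_i^2\Lambda''(\theta a_i)$. For $|a_i|\le\theta^{-1/2}$, use the bound on $\Lambda'''$. For the other terms, use that $\Lambda''$ vanishes at infinity. Consequently,
$$K(\theta+u)-K(\theta)-ut\to\sigma^2u^2/2 .$$

Take any sequence of good pairs, and tilt the law of $\pi$ by $e^{\theta(Z_j+Z_l)}$. By Lemma 4.1.2, the tilted moment generating function of $(Z_j-t,Z_l-t)$ converges to that of two independent $N(0,\sigma^2)$ variables. The corresponding statement holds for one column. Define
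$$U_j=e^{\theta Z_j-K(\theta)}\,1\{|Z_j-t|\le\delta\},\qquad w=\mathbb P(|N(0,\sigma^2)|\le\delta)>0 .$$
Then $\mathbb EU_j\to w$ uniformly in $j$, and $\mathbb EU_jU_l\to w^2$ uniformly over good pairs. This includes the case $\sigma=0$.

Always $U_j\le e^{H(\theta)+\delta\theta}\le e^{L-\delta\sqrt L}$. The pairs that are not good therefore contribute $O(L^Ce^{-\delta\sqrt L})$ to the second moment of $p^{-1}\sum_jU_j$. It follows that $p^{-1}\sum_jU_j\to w$ in probability.

So, with probability tending to one, at least $\frac w2se^{\delta\sqrt L}\ge s$ of the $U_j$ are nonzero. On that event $Z_{(s)}\ge t-\delta$. We have shown that $|Z_{(s)}-N_L(a)|\le3\delta$ with probability tending to one, and $\delta$ was arbitrary. ∎

If $\sqrt L\,\|\xi\|_\infty=o(\|\xi\|)$, expanding $\Lambda$ at zero gives the familiar Gaussian value $N_L(\xi)\sim\sqrt{2L\operatorname{Var}\mu}\;\|\xi\|$. For heavy tailed errors, the rest of $\Lambda$ matters.

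## 5. REGULARLY VARYING ERRORS

We add one condition. Centering the errors costs nothing because of the intercept.

**(R)** The $\zeta_i$ are i.i.d. with a fixed law of mean zero, and $\mathbb P(|\zeta_1|>t)$ is regularly varying of order $-\alpha$, where $1<\alpha<2$. Also $s/m\to0$ and $sL=o(n)$.

Since $m\le p$, we have $L\to\infty$. Put
$$b(x)=\inf\{t:\mathbb P(|\zeta_1|>t)\le1/x\},\qquad b_n=b(n),\qquad\tau=b(n/L).$$
Karamata's theorem [4] gives, for large $x$,

$$\mathbb E[\zeta_1^2;|\zeta_1|\le b(x)]\le Cb(x)^2/x,\qquad\mathbb E[|\zeta_1|;|\zeta_1|>b(x)]\le Cb(x)/x.\tag{5.1}$$

In particular, $\mathbb E\|\xi\|=O(b_n)$. The function $b$ is regularly varying of order $1/\alpha\in(1/2,1)$, so Potter's bounds [4] give

$$\sqrt L\,\tau=o(b_n),\qquad b_n=o(L\tau).\tag{5.2}$$

### 5.1 The Exact Rate

We need Talagrand's Sudakov minoration for Bernoulli processes [22, Section 6.4]. Let $\varepsilon_i$ be independent random signs. If $t_1,\dots,t_N\in\mathbb R^n$ satisfy $\|t_j\|_\infty\le2$ and $\|t_j-t_l\|\ge d$ for $j\ne l$, then

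$$\mathbb E\max_j\sum_i\varepsilon_it_{ji}\ge c\min\big(d\sqrt{\log N},\ d^2\big).\tag{5.3}$$

**Theorem 5.1.1.** *Assume (A1), (A2) and (R), and put $\lambda_n=\mathbb EZ_{(s)}$. Then*
$$\lambda_n\asymp L\,b(n/L),\qquad Z_{(s)}=\lambda_n+O_P(b_n).$$
*The hypotheses of Corollary 3.2.2 hold. In probability, for each $\epsilon>0$,*
$$\frac{R_*}{B\lambda_n}\to1,\qquad\frac{R((1+\epsilon)\lambda_n)}{R_*}\to1+\epsilon .$$

For Pareto tails $b(x)\asymp x^{1/\alpha}$, so $R_*/\sqrt n$ has exact order $\sqrt s\,(L/n)^{1-1/\alpha}$.

*Proof.* The columns of $X$ are centered, so $Z=X^T\zeta$. Thus $Z_{(s)}$ is a $2$-Lipschitz function of $\zeta$ for $\|\cdot\|_1$.

*Fluctuations.* Replace by zero each $\zeta_i$ with $|\zeta_i|>b_n$. By (5.1), this changes $Z_{(s)}$ by $O(b_n)$ in mean absolute value. By the Efron–Stein inequality and (5.1), the resulting variable has variance $O(b_n^2)$. Hence $\mathbb E|Z_{(s)}-\lambda_n|=O(b_n)$.

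*Upper bound.* Truncate at $\tau$ instead. The removed part has expected $\ell^1$ norm $O(L\tau)$. The remaining part is exchangeable and has expected Euclidean norm $O(\sqrt L\,\tau)$. Lemma 2.1.1(iii) gives $\lambda_n\le CL\tau$.

*Lower bound.* Let $J$ be an independent, uniformly chosen set of $\lfloor p/s\rfloor$ columns. We have
$$\max_{j\in J}|Z_j|\le Z_{(s)}+\sum_{j\in J}(|Z_j|-Z_{(s)})_+ .$$
Each column lies in $J$ with probability at most $1/s$. By (2.3) and Cauchy–Schwarz,

$$\mathbb E\max_{j\in J}|Z_j|\le\lambda_n+Cb_n.\tag{5.4}$$

Now fix $J$. Let $\zeta'$ be an independent copy of $\zeta$, and put $\delta_i=1\{|\zeta_i-\zeta_i'|>c_1\tau\}$. By regular variation, we can fix $c_1>0$ so small that eventually $\ell:=n\mathbb E\delta_1\ge192L/\phi$. Symmetrization and the contraction principle give
$$2\,\mathbb E\max_{j\in J}|Z_j|\ge c_1\tau\,\mathbb E\max_{j\in J}\Big|\sum_i\varepsilon_i\delta_iX_{ij}\Big| .$$

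For $j\ne l$, the sum $\sum_i\delta_i(X_{ij}-X_{il})^2$ has independent terms in $[0,16]$. Its mean is at least $2\phi\ell$ by (A2). By Chernoff's bound, it falls below $\phi\ell$ with probability at most $e^{-\phi\ell/64}\le e^{-3L}$.

There are at most $e^{2L}$ pairs in $J$. So, with probability tending to one, (5.3) applies to the vectors $(\delta_iX_{ij})_i$ with $d^2=\phi\ell$. This gives $\mathbb E\max_{j\in J}|Z_j|\ge cL\tau$. By (5.4) and (5.2), $\lambda_n\ge cL\tau$.

Finally, (5.2) shows that $Z_{(s)}/\lambda_n\to1$ and $Z_{(s)}/\|\xi\|\to\infty$ in probability. Apply Corollary 3.2.2. ∎

### 5.2 The Square Root LASSO

The critical penalty is asymptotically deterministic, but $\|\xi\|/b_n$ is not. A penalty proportional to $\|\xi\|$ therefore cannot track it. Let $R_{SQ}(\omega)$ be the supremum of $\|X(\hat\beta^{SQ}_\omega-\beta)\|$ over $\operatorname{Sign}\beta=\gamma$ and over all solutions.

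**Theorem 5.2.1.** *Assume (A1), (A2) and (R). For every deterministic sequence $\omega_n\ge0$, the ratio $R_{SQ}(\omega_n)/R_*$ is not bounded in probability.*

*Proof.* By the stable limit theorem, $\|\xi\|/b_n\rightsquigarrow V$, where $V^2$ is positive $(\alpha/2)$-stable. The law of $V$ has a density that is positive on $(0,\infty)$. Pass to a subsequence on which $\omega_nb_n/\lambda_n\to w\in[0,\infty]$. By (3.2), (5.2) and (R), we have $B\lambda_n=o(b_n)$.

Fix $M\ge1$, and suppose $R_{SQ}(\omega_n)\le MB\lambda_n$. A square root LASSO solution with residual $r$ is a LASSO solution with penalty $\omega_n\|r\|$, even when $r=0$. Apply Lemma 3.1.2 to $\beta=t\gamma$. We obtain $\lambda$ with
$$R(\lambda)\le MB\lambda_n,\qquad\big|\lambda-\omega_n\|\xi\|\big|\le\omega_nMB\lambda_n .$$

Parts (i) and (ii) of Theorem 3.2.1 force $1-o_P(1)\le\lambda/\lambda_n\le M+o_P(1)$. Outside an event of vanishing probability, it follows that $\omega_n\|\xi\|/\lambda_n\in[1/2,2M]$. Along the subsequence, therefore,
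$$\limsup_n\mathbb P\big(R_{SQ}(\omega_n)\le MB\lambda_n\big)\le\begin{cases}\mathbb P(wV\ge1/2),&w<\infty,\\0,&w=\infty.\end{cases}$$
The right side is less than one and does not depend on $M$. Since $R_*/(B\lambda_n)\to1$ in probability, the theorem follows. ∎

**Remark 5.2.2.** Section 5.2 of [12] seeks designs for which $\mathbb P(\|X^T\xi\|_\infty>\omega\|\xi\|)\to0$ at some fixed $\omega$. Its heuristic suggests that bounded rows suffice. Under (A1), (A2) and (R), this probability tends to one for every $\omega$. Conjecture 5.2.1 of [12] has additional hypotheses, including a different normalization of the Gram matrix. We make no claim about that literal statement.

### 5.3 The Constant and the Limit Law

Define
$$c_n=\inf_{\theta>0}\frac{L+n\,\mathbb E\Lambda(\theta\zeta_1)}\theta,\qquad c_{\alpha,\mu}=\frac{\alpha}{\alpha-1}\Big((\alpha-1)\int_0^\infty\Lambda'(t)\,t^{-\alpha}dt\Big)^{1/\alpha}.$$
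For two-level designs, $\Lambda'=\tanh$. Let $\mathcal S_\alpha$ be the mean zero stable variable with Lévy measure $\alpha x^{-\alpha-1}dx$ on $(0,\infty)$.

**Lemma 5.3.1.** *Under (C1) and (R), $c_n\sim c_{\alpha,\mu}L\tau$ and*
$$N_L(\xi)=c_n+\sum_i(|\zeta_i|-\mathbb E|\zeta_i|)+o_P(b_n).$$

*Proof.* First,
$$|N_L(\xi)-N_L(\zeta)|\le\sqrt{2Ln}\,|\bar\zeta|=O_P\big(b_n\sqrt{L/n}\big)=o_P(b_n).$$
So we may work with $\zeta$. Substitute $\theta=u/\tau$ in (4.2). Call the resulting function $G_n(u)$ and its mean $g_n(u)$. Then
$$G_n(u)-g_n(u)=\sum_i(|\zeta_i|-\mathbb E|\zeta_i|)-\frac\tau uf_n(u),$$
where
$$f_n(u)=\sum_i\big[h(u\zeta_i/\tau)-\mathbb Eh(u\zeta_i/\tau)\big].$$

By (4.1), $h(t)^2\le C\min(t^2,|t|)$. Since $h$ is concave and nondecreasing on $[0,\infty)$, we also have $0\le th'(t)\le h(t)$ there. By (5.1), both $f_n(u)$ and $f_n'(u)$ have variance $O(L)$, uniformly on compact intervals in $(0,\infty)$. Integrating the derivative gives $\mathbb E\sup|f_n|=O(\sqrt L)$ on each such interval. By (5.2), the term $\tau f_n(u)/u$ is uniformly $o_P(b_n)$ there.

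Put $I=\int_0^\infty\Lambda'(t)t^{-\alpha}dt$. Then
$$\frac nL\,\mathbb E\Lambda(u\zeta_1/\tau)=\int_0^\infty\Lambda'(t)\,\frac nL\,\mathbb P(|\zeta_1|>t\tau/u)\,dt\to Iu^\alpha .$$
Here regular variation handles compact ranges of $t$. Karamata's theorem and $\Lambda'(t)\le\min(t,1)$ control the two ends.

Thus $g_n(u)/(L\tau)\to(1+Iu^\alpha)/u$. The same limit holds in probability for $G_n(u)/(L\tau)$, because $b_n=o(L\tau)$. The limit has the unique minimizer $u_0=((\alpha-1)I)^{-1/\alpha}$ and the minimum $c_{\alpha,\mu}$.

Both $G_n$ and $g_n$ are convex in $1/u$. Hence $c_n/(L\tau)\to c_{\alpha,\mu}$, and with probability tending to one both infima are attained in $[u_0/2,2u_0]$. The uniform expansion on that interval finishes the proof. ∎

**Theorem 5.3.2.** *Assume (A1), (A2), (C1), (C2) and (R). Then*
$$\frac{R_*}{B\,L\,b(n/L)}\to c_{\alpha,\mu}\quad\text{in probability}.$$
*If also $s\to\infty$ and $sL/m\to0$, then*
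$$\frac{R_*/B-c_n}{b_n}\rightsquigarrow\mathcal S_\alpha .$$
*In that case, for each real $x$, the ratio $R(c_n+xb_n)/R_*$ converges in law on $[1,\infty]$. The limit equals $1$ with probability $\mathbb P(\mathcal S_\alpha<x)$, and equals $\infty$ otherwise.*

*Proof.* Combine Theorem 4.2.1, Lemma 5.3.1 and the stable limit theorem for $|\zeta_i|$. This gives $(Z_{(s)}-c_n)/b_n\rightsquigarrow\mathcal S_\alpha$. Corollary 3.2.2 then gives the first statement.

By Lemma 2.1.1(iii), $Q=O(\sqrt L)$. By Theorem 5.1.1, $Q\to\infty$ in probability. Under the additional hypotheses, we may therefore take $\Delta=o_P(b_n)$ in Theorem 3.2.1. Part (iii) of that theorem gives the second statement.

Finally, put $\lambda=c_n+xb_n$ and fix $\epsilon>0$. On $\{Z_{(s)}<\lambda-\epsilon b_n\}$, part (i) gives $R(\lambda)/R_*=1+o_P(1)$. On $\{Z_{(s)}>\lambda+\epsilon b_n\}$, part (ii) gives $R(\lambda)\ge BZ_{(s)}\epsilon b_n/\Delta$, so the ratio diverges. The law of $\mathcal S_\alpha$ is continuous, so we may let $\epsilon\to0$. ∎

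## 6. CONCLUSIONS

For a bounded design with the sparse Riesz property of order $m\gg s$, the single order statistic $Z_{(s)}$ determines both the critical penalty and the optimal prediction error of the LASSO. This holds for any exchangeable errors with $Z_{(s)}\gg\|\xi\|$.

With regularly varying errors of index $\alpha\in(1,2)$, the critical penalty is governed by roughly $\log(p/s)$ large errors, so it obeys a law of large numbers. The norm $\|\xi\|$ is governed by the few largest errors and remains random. This is why the plain LASSO attains the exact rate at a deterministic level while the square root LASSO does not.

The results have limits. They concern prediction error, in the worst case over coefficient magnitudes, and they do not compare the LASSO with estimators based on robust losses. When $Z_{(s)}=O(\|\xi\|)$, Theorem 3.2.1 determines $R_*/B$ only up to an additive $O_P(\|\xi\|)$. The data-driven penalty in Section 3.3 requires the order of $s$.

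## REFERENCES

[1] C. Agiropoulos. The conjugate domain dichotomy: exact risk of M-estimators under infinite-variance noise in high dimensions. arXiv:2603.28359, 2026.

[2] P. C. Bellec. The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv:1804.01230, 2018.

[3] A. Belloni, V. Chernozhukov and L. Wang. Square-root lasso: pivotal recovery of sparse signals via conic programming. *Biometrika* 98, 2011.

[4] N. H. Bingham, C. M. Goldie and J. L. Teugels. *Regular Variation*. Cambridge University Press, 1987.

[5] E. J. Candès and T. Tao. Decoding by linear programming. *IEEE Trans. Inform. Theory* 51, 2005.

[6] A. Chatterjee and S. N. Lahiri. Strong consistency of Lasso estimators. *Sankhyā A* 73, 2011.

[7] S. Chatterjee. Stein's method for concentration inequalities. *Probab. Theory Related Fields* 138, 2007.

[8] S. Chatterjee. *Superconcentration and Related Topics*. Springer, 2014.

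[9] P. Diaconis and M. Shahshahani. Generating a random permutation with random transpositions. *Z. Wahrsch. Verw. Gebiete* 57, 1981.

[10] J. Ding, R. Eldan and A. Zhai. On multiple peaks and moderate deviations for the supremum of a Gaussian field. *Ann. Probab.* 43, 2015.

[11] J. Fan, Y. Fan and E. Barut. Adaptive robust variable selection. *Ann. Statist.* 42, 2014.

[12] A. Goldsmith. *LASSO Asymptotics for Heavy Tailed Errors*. Ph.D. dissertation, Texas A&M University, 2015.

[13] L. Goldstein. Berry–Esseen bounds for combinatorial central limit theorems and pattern occurrences, using zero and size biasing. *J. Appl. Probab.* 42, 2005.

[14] Q. Han and Y. Shen. Universality of regularized regression estimators in high dimensions. *Ann. Statist.* 51, 2023.

[15] Q. Han and J. A. Wellner. Convergence rates of least squares regression estimators with heavy-tailed errors. *Ann. Statist.* 47, 2019.

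[16] P.-L. Loh. Statistical consistency and asymptotic normality for high-dimensional robust M-estimators. *Ann. Statist.* 45, 2017.

[17] M. B. Marcus and G. Pisier. Characterizations of almost surely continuous $p$-stable random Fourier series and strongly stationary processes. *Acta Math.* 152, 1984.

[18] T. Mikosch, S. Resnick and G. Samorodnitsky. The maximum of the periodogram for a heavy-tailed sequence. *Ann. Probab.* 28, 2000.

[19] S. J. Montgomery-Smith. The distribution of Rademacher sums. *Proc. Amer. Math. Soc.* 109, 1990.

[20] S. Oymak and B. Hassibi. Sharp MSE bounds for proximal denoising. *Found. Comput. Math.* 16, 2016.

[21] J. A. Sabourin, W. Valdar and A. B. Nobel. A permutation approach for selecting the penalty parameter in penalized model selection. *Biometrics* 71, 2015.

[22] M. Talagrand. *Upper and Lower Bounds for Stochastic Processes*, second edition. Springer, 2021.

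[23] S. van de Geer. On tight bounds for the Lasso. *J. Mach. Learn. Res.* 19, 2018.

[24] C.-H. Zhang and J. Huang. The sparsity and bias of the Lasso selection in high-dimensional linear regression. *Ann. Statist.* 36, 2008.
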